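# What the Second Query Buys: A Sharp $\sqrt\kappa$ Separation for Efficient Iterates in Stochastic Optimization

Claude

*Autonomous unpublished manuscript*

**Abstract.** The ROOT-SGD algorithm of Li, Mou, Wainwright and Jordan is statistically efficient at the very points where it evaluates gradients. Over $n$ samples, the expected squared gradient norms at these points sum to $(1+o(1))\sigma_*^2\log n$, the Cramér–Rao value. The algorithm evaluates every sample twice, and we ask whether this is necessary. We prove that it is. With one query per sample and condition number $\kappa$, the minimax pre-factor lies between $(\sqrt\kappa+1)^2/(4\sqrt\kappa)$ and $\sqrt\kappa$. A momentum method attains the upper bound. The lower bound holds for all randomized algorithms, already on quadratics with additive Gaussian noise, and it is exact for the family of problems that we construct. The order $\sqrt\kappa$ persists for smooth objectives in a dimension that does not grow with $n$. Under additive noise, and up to factors of $\log\kappa$, the number of second queries needed to remove this loss is $\sqrt\kappa\log n$.

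## 1 Introduction

We wish to minimize $F(\theta)=\mathbb E f(\theta;\xi)$ over $\mathbb R^d$ from a stream of i.i.d. samples $\xi_1,\xi_2,\dots$. The function $F$ is $\mu$-strongly convex and $L$-smooth, with minimizer $\theta^*$. Write $\kappa=L/\mu$ and $\sigma_*^2=\mathbb E\|\nabla f(\theta^*;\xi)\|^2$. In squared gradient norm, the optimal asymptotic risk after $t$ samples is $\sigma_*^2/t$, whatever the Hessian.

This benchmark is usually applied to a final output. In control, dose finding and online learning, the queried points are themselves the decisions, and each must be paid for. If $\xi_t$ is first evaluated at $\theta_{t-1}$, the natural criterion is the *cost*

$$
J_n:=\sum_{t=0}^{n-1}\mathbb E\|\nabla F(\theta_t)\|^2 .
$$

It is a multivariate form of the criterion of Lai and Robbins [LR79], and its Cramér–Rao value is $\sigma_*^2\log n$. The two classical routes to efficiency do not reach this value uniformly.

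1. Polyak–Ruppert averaging [PJ92] has an efficient output, but it queries elsewhere. With step-sizes $t^{-\alpha}$, $\alpha<1$, its cost has order $n^{1-\alpha}$.
2. Adaptive stochastic approximation [LR81, Wei87] estimates the Hessian. Its guarantees concern one fixed problem as $n\to\infty$.

ROOT-SGD [LMWJ22] does reach it, with dimension-free remainders and without estimating any Hessian. It also uses a resource that the classical methods lack: each sample is evaluated at the previous iterate as well as at the current one.

**An open question.** Is the second query a convenience of this algorithm, or is it impossible to keep the queried points efficient without it? If it is impossible, how much is lost?

We show that the loss has order exactly $\sqrt\kappa$.

1. A one-query momentum method has cost at most $(1+o(1))\sqrt\kappa\,\sigma_*^2\log n$, under the assumptions used for ROOT-SGD (Theorem 1). For SGD with step-sizes proportional to $1/t$, the pre-factor has order $\kappa$.
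2. No one-query algorithm has a dimension-free pre-factor below
$$
A(\kappa):=\frac{(\sqrt\kappa+1)^2}{4\sqrt\kappa},
$$
even on quadratics with additive Gaussian noise (Theorem 2). This number exceeds one for every $\kappa>1$. An explicit recursion attains it on the hard family (Proposition 1).
3. In any fixed dimension $d\ge\kappa^4$, an algorithm with $m$ second queries has worst-case cost satisfying $J_n/\sigma_*^2+m\log\kappa\gtrsim\sqrt\kappa\log n$ (Theorem 3). Conversely, under additive noise, order $\sqrt\kappa\log\kappa\log n$ second queries bring the pre-factor arbitrarily close to one (Proposition 2).

Section 2 describes the query model and the algorithm, Section 3 states the results, and Section 4 lists what remains open. The appendices discuss earlier work and contain the proofs.

**Notations.** We write $\|\cdot\|$ for Euclidean and operator norms, $\|\cdot\|_F$ for the Frobenius norm, and $dA$ for area measure on $\mathbb C$. The noise is $\varepsilon(\theta;\xi)=\nabla f(\theta;\xi)-\nabla F(\theta)$. It is *additive* if it does not depend on $\theta$. The letters $c,C$ denote positive universal constants. Terms written $O(\cdot)$ or $o(\cdot)$ may depend on the problem parameters and on a bound for $\|\nabla F(\theta_0)\|$, but never on $d$. Symbols introduced in a proof are local to that proof and its lemmas.

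## 2 Constructing a one-query algorithm

### 2.1 Query model and the two-query estimator

A *one-query algorithm* chooses $\theta_{t-1}$ as a measurable function of a random seed and of $y_1,\dots,y_{t-1}$, and then observes

$$
y_t=\nabla f(\theta_{t-1};\xi_t).
$$

It may know $n$ and the parameters of the problem class. Its memory and computation are unrestricted. A *second query* is any further gradient evaluation of a sample already drawn, at any point. Second queries are not charged in $J_n$.

ROOT-SGD is the recursion

$$
v_t=\nabla f(\theta_{t-1};\xi_t)+\frac{t-1}{t}\big(v_{t-1}-\nabla f(\theta_{t-2};\xi_t)\big),\qquad \theta_t=\theta_{t-1}-\eta v_t, \tag{1}
$$

with $\theta_t$ frozen during a burn-in period. Under additive noise $\varepsilon_t$, induction gives

$$
v_t=\nabla F(\theta_{t-1})+\bar\varepsilon_t,\qquad \bar\varepsilon_t=\frac1t\sum_{s\le t}\varepsilon_s, \tag{2}
$$

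however the iterates are chosen. The second query thus reveals exactly how the gradient responds to a move. A one-query algorithm sees that response only through the noise. Roughly speaking, our lower bounds show that it then pays order $\sigma_*^2$ for each iteration of deterministic optimization. Reaching accuracy $n^{-1/2}$ takes order $\sqrt\kappa\log n$ such iterations.

### 2.2 Momentum on a $1/t$ time scale

This picture suggests using acceleration. Algorithm 1 is Nesterov's scheme [Nes18], which corresponds to $a_t\equiv\kappa^{-1/2}$, with all of its rates slowed by a common factor.

> **Algorithm 1.** Input: $\theta_0$ and an offset $T_0\ge1$. Set $x_0=w_0=\theta_0$. For $t=1,2,\dots$, let $a_t=1/(T_0+t)$ and compute
> $$\theta_{t-1}=\frac{x_{t-1}+a_tw_{t-1}}{1+a_t},\qquad y_t=\nabla f(\theta_{t-1};\xi_t),$$
> $$x_t=\theta_{t-1}-\frac{a_t}{\sqrt{\mu L}}\,y_t,\qquad w_t=(1-a_t)w_{t-1}+a_t\Big(\theta_{t-1}-\frac{y_t}{\mu}\Big).$$

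## 3 Main results

### 3.1 A nonasymptotic upper bound

We use the three basic assumptions of [LMWJ22].

**Assumption 1.** $F$ is twice continuously differentiable and $\mu I\preceq\nabla^2F\preceq LI$.

**Assumption 2.** The covariance $\Sigma^*$ of $\nabla f(\theta^*;\xi)$ is positive definite, with finite trace $\sigma_*^2$.

**Assumption 3.** $\mathbb E\|\varepsilon(\theta;\xi)-\varepsilon(\theta';\xi)\|^2\le\ell^2\|\theta-\theta'\|^2$ for all $\theta,\theta'$.

**Theorem 1 (One-query upper bound).** *Let Assumptions 1–3 hold and let $\delta\in(0,1)$. Run Algorithm 1 with $T_0\ge\frac{\sqrt\kappa}{\delta}\big(1+\frac{2\ell^2}{\delta\mu^2}\big)$. Then for every $n\ge1$,*

$$
J_n\le\frac{\sqrt\kappa}{1-\delta}\Big\{(1+\delta)\,\sigma_*^2\log\Big(1+\frac n{T_0}\Big)+T_0\|\nabla F(\theta_0)\|^2\Big\}.
$$

The proof is in §C.1. We compare the bound with two others.

(i) Along a Hessian eigenvalue $\lambda>1/(2\eta)$, SGD with step-sizes $\eta/t$ has the classical pre-factor $(\eta\lambda)^2/(2\eta\lambda-1)$. The best worst case over $[\mu,L]$ is $(\kappa+1)^2/(4\kappa)$. For the cost $J_n$, momentum therefore improves the leading statistical term.

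(ii) For ROOT-SGD with $\eta\le\min\{1/(4L),\mu/(8\ell^2)\}$, Lemmas 4 and 5 of [LMWJ22] state that

$$
\mathbb E\|v_t\|^2=O(t^{-2}),\qquad \mathbb E\|v_t-\nabla F(\theta_{t-1})\|^2\le\Big(1+\frac{C\ell^2\eta}{\mu}\Big)\frac{\sigma_*^2}{t}+O(t^{-3/2}).
$$

By the triangle inequality in $L^2$, its cost satisfies

$$
J_n\le(1+C\ell^2\eta/\mu)\,\sigma_*^2\log n+O(1). \tag{3}
$$

### 3.2 A lower bound for quadratic objectives

**Theorem 2 (One-query lower bound).** *Let $\kappa>1$, $\sigma>0$, $\delta\in(0,1)$ and $d\ge Cn^2/\delta^3$. For every one-query algorithm there is a quadratic problem with additive Gaussian noise, satisfying Assumptions 1–3 with $\sigma_*=\sigma$ and $\|\nabla F(0)\|\le2\sigma$, on which*

$$
J_n\ge(1-\delta)\,A(\kappa)\,\sigma^2\log\frac{n}{4\kappa^2}.
$$

The proof is in §C.2. Fix $\mu<L$, $\ell$ and $\sigma$. Consider all problems, in all dimensions, that satisfy Assumptions 1–3 with $\sigma_*\le\sigma$ and $\|\nabla F(0)\|\le2\sigma$. Let $\mathcal M_n^{(k)}$ be the minimax value of $J_n/(\sigma^2\log n)$ over this class, with $k$ queries per sample. Theorems 1 and 2 and the bound (3) give the following.

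**Corollary 1 (Separation).**

$$
\limsup_n\mathcal M_n^{(2)}\le1<\frac{(\sqrt\kappa+1)^2}{4\sqrt\kappa}\le\liminf_n\mathcal M_n^{(1)}\le\limsup_n\mathcal M_n^{(1)}\le\sqrt\kappa .
$$

(i) The two one-query bounds differ by a factor less than four, and both tend to one as $\kappa\downarrow1$.

(ii) The hard problems have constant Hessian and Gaussian noise. No assumption on higher derivatives or higher moments can remove the separation.

(iii) Suppose a one-query algorithm guarantees $\mathbb E\|\nabla F(\theta_t)\|^2\le B\sigma_*^2/t+o(1/t)$ at its queries, uniformly over the class. Then $B\ge A(\kappa)$. For $\kappa\ge112^2$, even the preliminary bound $B=28$ of [LMWJ22, Theorem 1] is out of reach.

The constant $A(\kappa)$ is exact for the hard family. For a quadratic problem with orthonormal Hessian eigenpairs $(\lambda_i,e_i)$, define the *noise spectrum* as the probability measure with mass $e_i^\top\Sigma^*e_i/\sigma_*^2$ at $\lambda_i$. As $n\to\infty$, the noise spectra in the proof of Theorem 2 converge weakly to the Marchenko–Pastur law

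$$
\nu(d\lambda)\propto\lambda^{-1}\sqrt{(L-\lambda)(\lambda-\mu)}\,d\lambda .
$$

**Proposition 1 (Attaining the constant).** *Let $\alpha=\frac14(\mu^{-1/2}+L^{-1/2})^2$ and $\beta=\frac14(\mu^{-1/2}-L^{-1/2})^2$, and run*

$$
\theta_t=\theta_0-\alpha\sum_{s\le t}\frac{y_s}{s}+\frac{\beta}{t}\sum_{s\le t}y_s .
$$

*Consider quadratic problems indexed by $n$ that satisfy Assumption 1, with additive noise, $\sigma_*=\sigma$, bounded $\|\nabla F(\theta_0)\|$, and noise spectra converging weakly to $\nu$. Then $J_n/(\sigma^2\log n)\to A(\kappa)$.*

The proof is in §C.3.

### 3.3 Fixed dimension and the number of second queries

Theorem 2 lets $d$ grow with $n$. In fixed dimension one might hope to learn the curvature once and be efficient afterwards. Uniformly over Assumptions 1–3 this is impossible, even with a limited supply of second queries.

**Theorem 3 (Fixed dimension).** *Let $\kappa\ge C$, $d\ge\kappa^4$, $n\ge\kappa^C$ and $\sigma>0$. Consider any algorithm that makes at most $m$ second queries. There is an infinitely differentiable $F$ satisfying Assumption 1, with $\|\nabla F(0)\|=\sigma$, such that under additive $\mathcal N(0,\sigma^2I/d)$ noise,*

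$$
\frac{J_n}{\sigma^2}+m\log\kappa\ \ge\ c\sqrt\kappa\,\log n .
$$

**Proposition 2 (Few second queries suffice).** *Let Assumptions 1 and 2 hold with additive noise, and let $\delta\in(0,1/4]$. There is an algorithm with $J_n\le(1+C\delta)\sigma_*^2\log n+O(1)$ that makes at most $C\delta^{-1}\sqrt\kappa\log(\kappa/\delta)\log n$ second queries.*

The proofs are in §C.4 and §C.5.

(i) By Theorems 1 and 3, the one-query minimax pre-factor has order $\sqrt\kappa$ in every fixed dimension $d\ge\kappa^4$, for $\kappa\ge C$.

(ii) The loss also occurs in the other two metrics of [LMWJ22]. At every point, the Hessian $H$ of the hard objective has all but $\lceil\sqrt\kappa\log\kappa\rceil$ eigenvalues at least $L/4$. Hence $\operatorname{Tr}(H^{-1}\Sigma^*)\le C\sigma^2/L$ and $\operatorname{Tr}(H^{-2}\Sigma^*)\le C\sigma^2/L^2$. On the other hand, $F(\theta)-F(\theta^*)\ge\|\nabla F(\theta)\|^2/(2L)$ and $\|\theta-\theta^*\|\ge\|\nabla F(\theta)\|/L$. So for $m=0$, the regret and the cumulative squared error both exceed their Cramér–Rao values by a factor of at least $c\sqrt\kappa$.

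## 4 Future directions

The second query of ROOT-SGD is worth a factor of order $\sqrt\kappa$ in the cost of the iterates. Three finer questions remain. First, we determine the one-query minimax constant only within a factor of four. Second, a gap of $\log^2\kappa$ separates the query counts in Theorem 3 and Proposition 2. Third, the objectives in Theorem 3 change curvature at many scales, while the quadratics in Theorem 2 need $d\gtrsim n^2$. We do not know the smallest dimension in which quadratics exhibit the separation.

# Appendices

Appendix A credits the ideas used here, and Appendix B compares guarantees. Appendix C proves the main results from four lemmas, which are proved in Appendix D.

## A Additional related work

**Acceleration with noise.** The potential in the proof of Theorem 1 is Nesterov's [Nes18]. Slowing his scheme so that it tolerates noise is a known device [VBS19]. What we add is the balance between the two step-sizes, and the resulting bound at the queried points.

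**Frequency-domain methods.** Trade-offs between convergence rate and noise amplification have been studied for time-invariant linear methods [VL21, MRJ22]. Conformal maps enter the design of such methods in [WCJG24, Yar25], and Marchenko–Pastur spectra appear in the average-case analysis of [PS20]. Theorem 2 assumes neither linearity nor time invariance. Its main tool, Lemma 2, is an integrated relative of Carleman's classical resolvent inequality.

**Oracle lower bounds.** Reduction to a span condition by a random rotation is standard; see [CDL+23]. The objective in Theorem 3 starts from Nesterov's chain, with flattened links as in [WS16]. Its thresholds grow with the norm of the query, in the spirit of the wall function of [BJL+19]. That queries near the optimum carry little information was emphasized in [RR11].

## B Comparison to related works

**Guarantees for an output point.** With one query per sample, recursive regularization produces an output whose squared gradient norm is within logarithmic factors of $\sigma^2/n$, where $\sigma^2$ bounds the noise variance [AZ18]. The lower bounds of [FSS+19] on the noise term are likewise logarithmic. Gradient transport [AMB+19] imitates (2) on quadratics with one query, placed at an extrapolated point. The instance-optimal guarantees of [JP26] also concern an output. Our results show that the loss becomes polynomial in $\kappa$ once the queries are charged.

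**Regret and repeated queries.** Logarithmic regret bounds [HAK07] scale with $1/\mu$ and do not compare with the Cramér–Rao value of the instance. Simultaneous queries appear in the nonconvex complexity theory of [ACD+23], together with a smoothness assumption on the noise. Here the noise is additive on both sides of the separation, and only the number of queries changes.

| Method | Second queries | Worst-case limit of $J_n/(\sigma_*^2\log n)$ |
|---|---|---|
| Polyak–Ruppert averaging | $0$ | $\infty$ |
| SGD with step-sizes $\eta/t$ | $0$ | at least $(\kappa+1)^2/(4\kappa)$ |
| Algorithm 1 (Theorem 1) | $0$ | at most $\sqrt\kappa$ |
| Any algorithm (Theorem 2) | $0$ | at least $(\sqrt\kappa+1)^2/(4\sqrt\kappa)$ |
| Any algorithm, $d=\lceil\kappa^4\rceil$ (Theorem 3) | $c\sqrt\kappa\log n/\log\kappa$ | at least $c\sqrt\kappa$ |
| Proposition 2, additive noise | $C\delta^{-1}\sqrt\kappa\log(\kappa/\delta)\log n$ | at most $1+C\delta$ |
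| ROOT-SGD, $\eta\downarrow0$ | about $n$ | $1$ |

## C Proofs of the main results

### C.1 Proof of Theorem 1

Fix $t$ and let $\mathbb E_t$ denote expectation over $\xi_t$. Abbreviate $a=a_t$, $(\theta,x,w)=(\theta_{t-1},x_{t-1},w_{t-1})$ and $g=\nabla F(\theta)$. Smoothness of $F$ and convexity of the squared norm give

$$
\mathbb E_tF(x_t)\le F(\theta)-\frac a{\sqrt{\mu L}}\|g\|^2+\frac{a^2}{2\mu}\mathbb E_t\|y_t\|^2,
$$

$$
\begin{aligned}
\frac\mu2\mathbb E_t\|w_t-\theta^*\|^2\le{}&(1-a)\frac\mu2\|w-\theta^*\|^2+a\Big\{\frac\mu2\|\theta-\theta^*\|^2+\langle g,\theta^*-\theta\rangle\Big\}\\
&-a(1-a)\langle g,w-\theta\rangle+\frac{a^2}{2\mu}\mathbb E_t\|y_t\|^2 .
\end{aligned}
$$

By strong convexity, the expression in braces is at most $F(\theta^*)-F(\theta)$. Since $a(w-\theta)=\theta-x$, convexity gives $-a\langle g,w-\theta\rangle\le F(x)-F(\theta)$. Hence $\Phi_t=F(x_t)-F(\theta^*)+\frac\mu2\|w_t-\theta^*\|^2$ satisfies

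$$
\mathbb E_t\Phi_t\le(1-a)\Phi_{t-1}-\frac a{\sqrt{\mu L}}\|g\|^2+\frac{a^2}\mu\mathbb E_t\|y_t\|^2. \tag{4}
$$

Assumption 3 and $\|\theta-\theta^*\|\le\|g\|/\mu$ give

$$
\mathbb E_t\|y_t\|^2\le(1+\delta)\sigma_*^2+\Big(1+\frac{2\ell^2}{\delta\mu^2}\Big)\|g\|^2 .
$$

Multiply (4) by $\sqrt{\mu L}/a$ and use the condition on $T_0$:

$$
(1-\delta)\|g\|^2\le\sqrt{\mu L}\,\big\{(T_0+t-1)\Phi_{t-1}-(T_0+t)\mathbb E_t\Phi_t\big\}+\frac{(1+\delta)\sqrt\kappa\,\sigma_*^2}{T_0+t}.
$$

Take expectations, sum over $t\le n$, and use $\Phi_0\le\|\nabla F(\theta_0)\|^2/\mu$. ∎

### C.2 Proof of Theorem 2

The first lemma writes an arbitrary algorithm as a linear one with random coefficients.

**Lemma 1 (Span reduction).** *Fix a deterministic one-query algorithm, a symmetric matrix $H$, and vectors $b,\varepsilon_1,\dots,\varepsilon_n\in\mathbb R^d$, where $d>2n$. Let $U$ be Haar distributed on the orthogonal group, and answer the queries by $y_t=U(HU^\top\theta_{t-1}-b+\varepsilon_t)$. Then $U$ can be coupled with i.i.d. standard Gaussian vectors $\gamma_1,\dots,\gamma_n$ so that, almost surely, for all $t\le n$,*

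$$
U^\top\theta_{t-1}\in\operatorname{span}\{\gamma_1,\dots,\gamma_t,\ U^\top y_1,\dots,U^\top y_{t-1}\}.
$$

The next two lemmas hold for every choice of coefficients. Let $K$ be a real strictly lower triangular $n\times n$ matrix and $\mathbf 1$ the all-ones vector. Define the polynomials

$$
S_z=(I+zK)^{-1},\qquad p(z)=\frac{\mathbf 1^\top S_z\mathbf 1}{\sqrt n},\qquad c_K(\lambda)=\|I-S_\lambda\|_F^2+\|S_\lambda\mathbf 1\|^2,
$$

for complex $z$ and real $\lambda$. Note that $p(0)=\sqrt n$ and $\deg c_K\le2n-2$.

**Lemma 2 (Resolvent inequality).** *For every $\lambda>0$,*

$$
c_K(\lambda)\ge\frac2\pi\int_{\mathbb C}\log^+\big|(1-z/\lambda)\,p(z)\big|\,\frac{\lambda^2\,dA(z)}{|z-\lambda|^4}.
$$

**Lemma 3 (Marchenko–Pastur average).** $\displaystyle\int c_K\,d\nu\ge A(\kappa)\log\frac n{4\kappa^2}$.

We now prove the theorem. We may assume $n>4\kappa^2$.

**Step 1: the hard family.** Let $(\lambda_k,w_k)_{k\le n}$ be the $n$-point Gauss quadrature of $\nu$. Its nodes lie in $[\mu,L]$, its weights are positive, and it integrates polynomials of degree at most $2n-1$ exactly. Split $\mathbb R^d$ into $n$ coordinate blocks of dimensions $d_k\ge\lfloor d/n\rfloor$. On block $k$, set $H=\lambda_kI$ and $\Sigma=\sigma^2w_kI/d_k$.

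Draw $b,\varepsilon_1,\dots,\varepsilon_n$ independently from $\mathcal N(0,\Sigma)$, and draw an independent Haar matrix $U$. The problem indexed by $(U,b)$ has $\nabla F(\theta)=U(HU^\top\theta-b)$ and noise $U\varepsilon_t$.

**Step 2: the gradients.** Apply Lemma 1 conditionally on the seed and on $(b,\varepsilon_1,\dots,\varepsilon_n)$. The conditional law of the $\gamma_t$ does not depend on these variables, so the $\gamma_t$ are independent of them. There are random coefficients with

$$
U^\top\theta_{t-1}=-\sum_{s<t}K_{ts}\,U^\top y_s+\sum_{s\le t}B_{ts}\gamma_s .
$$

Let $G_k,E_k,\Gamma_k$ be the $n\times d_k$ matrices whose $t$-th rows are the $k$-th blocks of $U^\top\nabla F(\theta_{t-1})$, $\varepsilon_t$ and $\gamma_t$. Let $b_k$ be the $k$-th block of $b$. Then $G_k=\lambda_k\{-K(G_k+E_k)+B\Gamma_k\}-\mathbf 1b_k^\top$, that is,

$$
G_k=-(I-S_{\lambda_k})E_k-S_{\lambda_k}\mathbf 1\,b_k^\top+\lambda_kS_{\lambda_k}B\,\Gamma_k .
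$$

Stack the standardized rows of $E_k$, $b_k^\top$ and $\Gamma_k$ into a $(2n+1)\times d_k$ standard Gaussian matrix $Z_k$. Whatever $K$ and $B$ are,

$$
\|G_k\|_F^2\ge\frac{s_{\min}(Z_k)^2}{d_k}\,\sigma^2w_k\,c_K(\lambda_k).
$$

**Step 3: conclusion.** By [DS01], $s_{\min}(Z_k)\ge\sqrt{d_k}-\sqrt{2n+1}-u$ with probability at least $1-e^{-u^2/2}$. Take $u=\delta\sqrt{d_k}/8$, and apply a chi-square tail bound to each $b_k$. Since $d\ge Cn^2/\delta^3$, with probability at least $1-\delta/2$ we have both $\|b\|\le2\sigma$ and $s_{\min}(Z_k)^2\ge(1-\delta/2)d_k$ for all $k$. On this event, exactness of the quadrature and Lemma 3 give

$$
\sum_{t<n}\|\nabla F(\theta_t)\|^2\ge(1-\delta/2)\,\sigma^2\int c_K\,d\nu\ge(1-\delta/2)\,\sigma^2A(\kappa)\log\frac n{4\kappa^2}.
$$

Averaging shows that some pair $(U,b)$ with $\|b\|\le2\sigma$ has the claimed expected cost. ∎

### C.3 Proof of Proposition 1

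Work along an eigenvector with eigenvalue $\lambda$ and noise variance $\varsigma^2$. Put

$$
X_t=\Big(\theta_0-\theta^*-\alpha\sum_{s\le t}\frac{y_s}s,\ \ \frac1t\sum_{s\le t}y_s\Big)^{\!\top},\qquad \mathsf b=(-\alpha,1)^\top,\qquad \mathsf c=(1,\beta)^\top,
$$

where the second entry of $X_0$ is zero. Then $\theta_t-\theta^*=\mathsf c^\top X_t$ and

$$
X_t=X_{t-1}+\tfrac1t\big\{(M-\tfrac12I)X_{t-1}+\mathsf b\,\varepsilon_t\big\},\qquad M=\operatorname{diag}(\tfrac12,-\tfrac12)+\lambda\,\mathsf b\mathsf c^\top .
$$

The matrix $M$ has trace $-\lambda/\sqrt{\mu L}<0$ and determinant $(\lambda/\mu+\lambda/L-1)/4>0$. It is therefore stable, uniformly over $\lambda\in[\mu,L]$. The matrices $P_t=t\,\mathbb EX_tX_t^\top$ obey

$$
P_t=P_{t-1}+\tfrac1t\big(MP_{t-1}+P_{t-1}M^\top+\varsigma^2\mathsf b\mathsf b^\top\big)+O(t^{-2})\|P_{t-1}\|.
$$

So $P_t$ converges to the solution of the Lyapunov equation, with error $o(1)(\varsigma^2+\|X_0\|^2)$ uniformly in $\lambda$. By Plancherel's theorem, $t\lambda^2\mathbb E(\theta_t-\theta^*)^2\to\varsigma^2j(\lambda)$, where

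$$
j(\lambda)=\frac1{2\pi}\int_{\mathbb R}|T_\lambda(i\omega)|^2d\omega,\qquad T_\lambda=\frac{\lambda k}{1+\lambda k},\qquad k(s)=\frac\alpha{s-1/2}-\frac\beta{s+1/2}.
$$

The function $j$ is continuous. Summing over eigenvectors and over $t$ gives $J_n/(\sigma^2\log n)\to\int j\,d\nu$.

To evaluate this integral, use the normalization and notation of §D.3. There $\alpha=1$ and $\beta=q^2$. With $v=q\frac{s-1/2}{s+1/2}$ we have $k(s)=-1/z(v)$, so $1-T_\lambda(s)=R_\lambda(v)$. For imaginary $s$ we have $|v|=q$, and (10) gives $\int|1-T_\lambda|^2d\nu=1$. Equivalently, $\int|T_\lambda|^2d\nu=2\int\operatorname{Re}T_\lambda\,d\nu$. Contour integration gives

$$
\frac1\pi\int_{\mathbb R}\operatorname{Re}T_\lambda(i\omega)\,d\omega=\lim_{s\to\infty}sT_\lambda(s)=\frac\lambda{\sqrt{\mu L}} .
$$

The mean of $\nu$ is $(\sqrt\mu+\sqrt L)^2/4$, so $\int j\,d\nu=A(\kappa)$. ∎

### C.4 Proof of Theorem 3

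By rescaling, assume $L=2$, $\mu=2/\kappa$ and $\sigma=1$. Under additive noise, a second query can be simulated by two noiseless evaluations of $\nabla F$. We therefore allow $n$ *noisy* queries, which are charged, and $2m$ *exact* queries, which are free. For a small universal $c_1$, set

$$
N=\lceil\sqrt\kappa\log\kappa\rceil,\quad \delta=\frac{c_1}{\kappa N},\quad \tau=\kappa^{-12},\quad \beta=\frac14-\frac1\kappa,\quad D=\lceil\log_2(2/\delta)\rceil\le C\log\kappa .
$$

We build an objective that hides $N$ directions, and nest independent copies of it at geometrically decreasing scales. We then show that passing each copy costs order $N$.

**Step 1: a chain with relative thresholds.** Let $\psi$ be smooth and even, with $\psi=0$ on $[-\delta,\delta]$, $0\le\psi''\le1$ everywhere, and $\psi''=1$ outside $[-2\delta,2\delta]$. Put $\chi(w)=2\psi(w)-w\psi'(w)$. For $|w|\le\sqrt2$,

$$
\begin{gathered}
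|\psi'(w)|\le(|w|-\delta)_+,\qquad |\psi'(w)-w|\le2\delta,\\
|\chi'|\le2\delta,\qquad|\chi|\le3\delta,\qquad \max(\psi,|\chi|)\le\sqrt2\,|\psi'| .
\end{gathered}\tag{5}
$$

The last inequality follows from $0\le\psi\le w\psi'$.

Let $U=(u_1,\dots,u_N)$ be an orthonormal frame in $\mathbb R^d$, and let $P_j$ be the projection onto $\{u_1,\dots,u_{j-1}\}^\perp$. Define the following functions of $x$:

$$
a_j=\langle u_j,x\rangle,\qquad r_j=\sqrt{\tau^2+\|P_jx\|^2},\qquad w_j=\frac{a_j+a_{j+1}}{r_j},\qquad h_j=r_j^2\,\psi(w_j),
$$

$$
\Psi=a_1+\beta\sum_{j=1}^{N-1}h_j,\qquad W=\tfrac12\|x\|^2-\Psi .
$$

Here $|w_j|\le\sqrt2$, the sequence $r_j$ is nonincreasing, and

$$
\nabla h_j=r_j\psi'(w_j)\,(u_j+u_{j+1})+\chi(w_j)\,P_jx. \tag{6}
$$

Differentiating again and using (5), we find that $\nabla^2h_j$ is within $15\delta$ of $\psi''(w_j)(u_j+u_{j+1})(u_j+u_{j+1})^\top$. These rank-one matrices are positive semidefinite and sum to at most $4I$. Hence $\frac3\kappa I\preceq\nabla^2W\preceq\frac32I$. Also $\nabla W(0)=-u_1$, so the minimizer $x_U$ of $W$ has norm at most $\kappa/3$.

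**Step 2: gluing and nesting.** Choose a smooth $\zeta:\mathbb R\to[0,1]$ that equals $0$ on $(-\infty,0]$, equals $1$ on $[C\log\kappa,\infty)$, and satisfies

$$
|\zeta'|+|\zeta''|\le(\zeta+1/\kappa)/40 .
$$

For example, take $\zeta(s)=\zeta_1(\kappa^{-1}e^{cs}\zeta_0(cs))$ with $c$ small. Here $\zeta_0,\zeta_1$ are fixed smooth nondecreasing functions, $\zeta_0$ rises from $0$ to $1$ on $[0,1]$, and $\zeta_1(y)$ equals $y$ for $y\le1/2$ and $1$ for $y\ge2$. Define

$$
G=\tfrac12\|x\|^2-\phi\,\Psi,\qquad \phi=1-\zeta\big(\log(\|x\|/\kappa)\big),
$$

$$
\widehat G_U=G+\zeta\Big(\log\frac{\tau}{4\|x-x_U\|}\Big)\Big\{W(x_U)+\tfrac12\|x-x_U\|^2-G\Big\}.
$$

The two modifications of $W$ occur in disjoint regions. In each, $W$ is replaced by $W+\zeta\cdot(Q-W)$, where $Q$ is a quadratic with identity Hessian and center $\bar x\in\{0,x_U\}$. In these regions $|Q-W|\le2\|x-\bar x\|^2$ and $\|\nabla(Q-W)\|\le2\|x-\bar x\|$. The new Hessian is therefore within $6(|\zeta'|+|\zeta''|)$ of $(1-\zeta)\nabla^2W+\zeta I$.

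It follows that $G$ and $\widehat G_U$ have Hessians between $\frac2\kappa I$ and $2I$. On $U^\perp$, their Hessian forms are at least $1/2$. Moreover, for some $R=\kappa^C$,

- $\widehat G_U=\frac12\|x\|^2$ when $\|x\|\ge R$;
- $\widehat G_U=\frac12\|x-x_U\|^2+\text{const}$ when $\|x-x_U\|\le1/R$.

Let $M=\lceil\log n/(8\log R)\rceil$, and draw independent uniform frames $U_0,\dots,U_{M-1}$. Put $s_k=R^{-2k}$, $o_0=0$ and $o_{k+1}=o_k+s_kx_{U_k}$. The hard objective is

$$
F(\theta)=\tfrac12\|\theta\|^2+\sum_{k=0}^{M-1}\Big\{s_k^2\,\widehat G_{U_k}\Big(\frac{\theta-o_k}{s_k}\Big)-\tfrac12\|\theta-o_k\|^2\Big\}. \tag{7}
$$

The balls $B_k$ with center $o_k$ and radius $Rs_k$ are nested. Summand $k$ vanishes outside $B_k$. On $B_k$, the terms preceding it add up to $\frac12\|\theta-o_k\|^2$ plus a constant. Thus $F$ is smooth, satisfies Assumption 1, has $\|\nabla F(0)\|=1$, and is minimized at $o_M$. Its Hessian has at most $N$ eigenvalues below $1/2$ at any point.

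**Step 3: what one query reveals.** For $2\le i\le N$, let $G^{(i)}$ be $G$ with the terms $h_j$, $j\ge i-1$, deleted from $\Psi$. It depends only on $u_1,\dots,u_{i-1}$, and it obeys the same Hessian bounds as $G$.

**Lemma 4 (Information is bounded by cost).** *Let $1\le p\le N-2$, and let $\alpha_i\ge0$ satisfy $\sum_{i>p}4^{i-p}\alpha_i^2\le1$. Suppose that $|a_i|\le\max(\delta/2,\alpha_i)\,r_i$ at $x$ for all $i>p$. Then:*

*(a) $\|\nabla G(x)\|\ge\tau$;*

*(b) $\sum_{i>p}4^{i-p}\|\nabla G(x)-\nabla G^{(i)}(x)\|^2\le C\|\nabla G(x)\|^2$;*

*(c) $\nabla G(x)=\nabla G^{(i)}(x)$ for all $i>p+D$.*

Fix a level $k$, and condition on the seed and on $U_0,\dots,U_{k-1}$. Use the frame $U_k$ and the coordinates $x=(\theta-o_k)/s_k$. Let $F^{(i)}$ be obtained from (7) by deleting the levels after $k$ and replacing $\widehat G_{U_k}$ by $G^{(i)}$. The difference $\Delta_i=\nabla F-\nabla F^{(i)}$ vanishes outside $B_k$ and has norm at most $CRs_k$ inside.

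At any moment, let $\Lambda_i$ be the sum of $\|\Delta_i\|^2$ over the noisy queries made so far. Set $\Lambda_i=\infty$ if $\Delta_i\ne0$ at some exact query made so far. Call a query in $B_k$ *lucky* if, for some $2\le i\le N$,

$$
|a_i|>\max\big(\delta/2,\ 6\sqrt{\Lambda_i}\big)\,r_i ,
$$

where $\Lambda_i$ is evaluated just before that query. We claim that for every $l$,

$$
\mathbb P(\text{the $l$-th noisy query in $B_k$ exists and is lucky})\le8^{-N}, \tag{8}
$$

and that the same holds for the $l$-th exact query in $B_k$.

To prove this, fix $i$ and $\varrho>0$. Let $E$ be the event that the query exists and has $|a_i|>\varrho\, r_i$. Let $\mathbb Q$ be the law under which all answers are computed from $F^{(i)}$. Under $\mathbb Q$, given the answers and $u_1,\dots,u_{i-1}$, the vector $u_i$ is uniform on the unit sphere of a subspace of dimension at least $d/2$. Hence $\mathbb Q(E)\le2e^{-d\varrho^2/4}$.

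Stop just before the query in question. On $\{\Lambda_i<\infty\}$, the exact answers under the two laws agree. On this event $\mathbb P$ therefore has density

$$
Z=\exp\Big(d\sum\langle\Delta_i,\varepsilon_t\rangle-\frac d2\sum\|\Delta_i\|^2\Big)
$$

with respect to $\mathbb Q$. The sums run over the earlier noisy queries, and $\varepsilon_t$ is the noise under $\mathbb Q$. The variable $Z^2\exp(-d\sum\|\Delta_i\|^2)$ is an exponential martingale evaluated at a bounded stopping time, so it has $\mathbb Q$-mean one. By Cauchy–Schwarz,

$$
\mathbb P\big(E\cap\{\Lambda_i\le\varrho^2/8\}\big)\le\mathbb Q(E)^{1/2}e^{d\varrho^2/16}\le\sqrt2\,e^{-d\varrho^2/16}.
$$

A lucky query belongs to one of these events with $\varrho\in\{\delta/2,\delta,2\delta,\dots\}$: take the smallest such $\varrho$ with $\varrho^2\ge8\Lambda_i$. A union bound gives probability at most $3Ne^{-d\delta^2/64}$. This is at most $8^{-N}$ for large $\kappa$, because $d\delta^2\ge c\kappa/\log^2\kappa$. This proves (8).

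Let $n_k=\lceil N/(s_k\tau)^2\rceil$. By (8) and Markov's inequality, there is an event $\mathcal E_k$ of probability at least $1/2$ on which

- none of the first $N$ exact queries in $B_k$ is lucky;
- at most $4\cdot8^{-N}n_k$ of the first $n_k$ noisy queries in $B_k$ are lucky.

**Step 4: each level is expensive.** Let $\mathcal J=\sum_{t<n}\|\nabla F(\theta_t)\|^2$ be the realized cost. Let $\mathcal J_k$ be the part of it incurred in $B_k\setminus B_{k+1}$, and let $m_k$ be the number of exact queries in that set. We show that on $\mathcal E_k$,

$$
\mathcal J_k+Dm_k+\mathcal J/M\ge cN. \tag{9}
$$

Go through the queries in $B_k$ in order. Keep a pointer $p$, initially $1$, and the potential

$$
V=\sum_{i>p}4^{i-p}\Lambda_i .
$$

After an exact query, raise $p$ by $D$. After a noisy query, raise $p$ in unit steps until $V\le1/36$. Stop when $p>N-2$, when $n_k$ noisy queries have been processed, or when no queries remain. At most $N$ exact queries are processed.

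We check inductively that $V\le1/36$ before each processed query. Given this, Lemma 4 applies with $\alpha_i=6\sqrt{\Lambda_i}$ to any query that is not lucky. By part (a) and smoothness, such a query has $\|x-x_{U_k}\|\ge\tau/2$. It therefore lies outside $B_{k+1}$, and $\nabla F(\theta)=s_k\nabla G(x)$ there. There are three kinds of query.

- An exact query is not lucky. By part (c), it leaves $\Lambda_i$ unchanged for $i>p+D$. So $V$ has not increased once $p$ is raised.
- A noisy query that is not lucky raises $V$ by at most $C\|\nabla F(\theta)\|^2$, by part (b).
- All the lucky noisy queries together raise $V$ by at most $4\cdot8^{-N}n_k\cdot C4^NR^2s_k^2\le C2^{-N}NR^2/\tau^2\le1$.

Each unit step divides $V$ by at least four, so it lowers $V$ by at least $1/48$. Hence, at the end,

$$
p\le1+48(C\mathcal J_k+1)+Dm_k .
$$

If we stopped because $p>N-2$, this gives (9).

If $n_k$ noisy queries were processed, at least half of them were not lucky. Each of those cost at least $(s_k\tau)^2$, so $\mathcal J_k\ge N/2$.

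Otherwise, at least $n-n_k$ noisy queries lie outside $B_k$. There strong convexity gives $\|\nabla F\|\ge\frac2\kappa(R-\kappa)s_k\ge s_k$. Since $s_k^2\ge n^{-1/2}$ and $n\ge\kappa^C$, we have $n_k\le n/2$ and $\mathcal J\ge\sqrt n/2\ge NM$. This proves (9).

Take expectations in (9) and sum over $k$. The sets $B_k\setminus B_{k+1}$ are disjoint, so

$$
2\,\mathbb E\mathcal J+2mD\ge cNM/2\ge c\sqrt\kappa\log n .
$$

Some realization of the frames satisfies the same bound. ∎

### C.5 Proof of Proposition 2

Maintain the estimator $v_t$ of (1), so that (2) holds. This needs a second query only when the iterate has moved. Let $M=\lceil C\sqrt\kappa\log(\kappa/\delta)\rceil$, $t_0=\lceil2M/\delta\rceil$ and $t_{k+1}=t_k+\lceil\delta t_k\rceil$. Stay at $\theta_0$ until time $t_0$.

At time $t_k$, define $F_k=F+\langle\bar\varepsilon_{t_k},\cdot\rangle$. Its gradient at the current point is $v_{t_k}$. Its gradient at each later iterate is obtained exactly, by adding the observed same-sample differences. Run $M$ steps of Nesterov's method on $F_k$, using one sample per step, and then rest until time $t_{k+1}$. There are at most $C\delta^{-1}\log n$ epochs, which gives the query count.

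By the linear convergence of Nesterov's method [Nes18, §2.2], the gradient of $F_k$ at its $j$-th point is at most $C\kappa^{3/2}(1-\kappa^{-1/2})^{j/2}$ times the initial one. The final ratio is therefore at most $\delta$. Let $\rho_k$ be the $L^2$ norm of $\nabla F_k$ at the start of epoch $k$. Then

$$
\rho_{k+1}\le\delta\rho_k+2\sigma_*/\sqrt{t_k}.
$$

Since $t_{k+1}\le(1+2\delta)t_k$ and $\delta\le1/4$, this gives $\sqrt{t_k}\,\rho_k\le4\sigma_*+O(3^{-k})$.

The moving steps of epoch $k$ therefore cost $O(1/t_k)$. Its resting steps cost at most

$$
\frac{t_{k+1}-t_k}{t_k}\big(\sigma_*+\delta\sqrt{t_k}\,\rho_k\big)^2\le(1+C\delta)\,\sigma_*^2\log\frac{t_{k+1}}{t_k}+O(3^{-k}).
$$

Summing over the epochs completes the proof. ∎

## D Proofs of auxiliary lemmas

### D.1 Proof of Lemma 1

Reveal $U$ gradually. Suppose $U^\top$ has been revealed on a subspace $V$, and put $\widetilde V=U^\top V$. Conditionally, $U^\top$ is a uniform isometry from $V^\perp$ onto $\widetilde V^\perp$. This description persists after revealing the image or the preimage of any vector determined by what is already known.

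At time $t$, the query $\theta_{t-1}$ is known. Draw a fresh $\gamma_t$. If $\theta_{t-1}\notin V$, let $e$ be its normalized component in $V^\perp$. Then $U^\top e$ is uniform on the unit sphere of $\widetilde V^\perp$, and we realize it as the normalized projection of $\gamma_t$ onto $\widetilde V^\perp$.

Now $U^\top\theta_{t-1}$ is known and lies in $\widetilde V+\mathbb R\gamma_t$. The vector $U^\top y_t=HU^\top\theta_{t-1}-b+\varepsilon_t$ is then known too, and we reveal its image $y_t$. By induction, after step $t$ the subspace $\widetilde V$ lies in the span of $\gamma_s$ and $U^\top y_s$ for $s\le t$. ∎

### D.2 Proof of Lemma 2

Put $T=I-S_\lambda$, $u=S_\lambda\mathbf 1$, $e=\mathbf 1/\sqrt n$ and $\zeta=1-z/\lambda$. Then $T$ is nilpotent and $S_z=(I-\zeta T)^{-1}S_\lambda$. Let $\beta_1(\varphi),\dots,\beta_n(\varphi)$ be the eigenvalues of $T+\exp(i\varphi)\,ue^\top$. The matrix determinant lemma gives

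$$
\prod_j\big(1-\zeta\beta_j(\varphi)\big)=1-\exp(i\varphi)\,\zeta\,p(z).
$$

Take logarithms of absolute values, and average over $\varphi$ and over the circle $|\zeta|=r$. Jensen's formula, used once in each variable, gives

$$
\operatorname{avg}_{|\zeta|=r}\log^+|\zeta p(z)|=\operatorname{avg}_\varphi\sum_j\log^+\big(r|\beta_j(\varphi)|\big).
$$

Integrate against $4r^{-3}dr$, using $\int_0^\infty4r^{-3}\log^+(r|\beta|)\,dr=|\beta|^2$. By Schur's inequality, the squared moduli of the eigenvalues sum to at most the squared Frobenius norm. Therefore

$$
\frac2\pi\int_{\mathbb C}\frac{\log^+|\zeta p(z)|}{|\zeta|^4}\,dA(\zeta)\le\operatorname{avg}_\varphi\big\|T+\exp(i\varphi)\,ue^\top\big\|_F^2=\|T\|_F^2+\|u\|^2 .
$$

Changing variables from $\zeta$ to $z$ gives the claim. ∎

### D.3 Proof of Lemma 3

Let $q=(\sqrt\kappa-1)/(\sqrt\kappa+1)$, so that $A(\kappa)=1/(1-q^2)$. After rescaling $K$, assume $\mu=(1+q)^{-2}$ and $L=(1-q)^{-2}$. Parametrize $[\mu,L]$ by $1/\lambda=1+2q\cos\varphi+q^2$ with $\varphi\in[0,\pi]$.

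The generating function and orthogonality of the Chebyshev polynomials of the second kind give, for complex $|v|<1$,

$$
\frac2\pi\int_0^\pi\frac{\sin^2\varphi\,d\varphi}{|1+2v\cos\varphi+v^2|^2}=\frac1{1-|v|^2}.
$$

In the variable $\varphi$, the law $\nu$ is proportional to $\lambda^2\sin^2\varphi\,d\varphi$. Taking $v=q$ shows that the normalizing factor is $\frac2\pi(1-q^2)$.

On the disc $|v|<q$, define

$$
z(v)=\frac v{(v-q)(1-qv)},\qquad R_\lambda(v)=\frac{z(v)}{z(v)-\lambda}=\frac v{q\lambda\,(1+2v\cos\varphi+v^2)} .
$$

The map $z$ is holomorphic with $z(0)=0$. It is injective, because $1/z=1+q^2-q(v+1/v)$. The Chebyshev identity yields

$$
\int|R_\lambda(v)|^2\,\nu(d\lambda)=\frac{1-q^2}{q^2}\sum_{k\ge1}|v|^{2k}. \tag{10}
$$

Applying $\partial_v\partial_{\bar v}$ shows that $\Omega(v)=\int|R_\lambda'(v)|^2\nu(d\lambda)$ is a radial function, with

$$
\frac1\pi\int_{|v|<q}\Omega\,dA=\frac{1-q^2}{q^2}\sum_{k\ge1}kq^{2k}=A(\kappa).
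$$

On the disc, $|R_\lambda|\le L/\lambda\le\kappa$. Hence $|1-z/\lambda|=|1-R_\lambda|^{-1}\ge1/(2\kappa)$. Also $\lambda^2|z-\lambda|^{-4}dA(z)=|R_\lambda'(v)|^2dA(v)$. Restrict the integral in Lemma 2 to the image of the disc, and average over $\nu$:

$$
\int c_K\,d\nu\ge\frac2\pi\int_{|v|<q}\log^+\frac{|p(z(v))|}{2\kappa}\ \Omega(v)\,dA(v)\ge2A(\kappa)\log^+\frac{|p(0)|}{2\kappa}.
$$

The last step is the sub-mean value inequality on circles, applied to a subharmonic function with the radial weight $\Omega$. Finally, $p(0)=\sqrt n$. ∎

### D.4 Proof of Lemma 4

Put $g=\nabla G(x)$, $\Gamma=\|g\|+\tau$ and $e_j=r_j|\psi'(w_j)|$. Let $x^\perp$ be the component of $x$ orthogonal to the frame.

The gradient of $\phi$ is parallel to $x$, vanishes for $\|x\|\le\kappa$, and has norm at most $1/(20\|x\|)$. Consequently

$$
g=(1-\gamma)x-\phi\nabla\Psi\quad\text{for a scalar }|\gamma|\le1/10. \tag{11}
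$$

By (5) and (6), we also have $\|\nabla(\phi h_j)\|\le3e_j$. Since $\beta\le1/4$,

$$
\|\nabla G(x)-\nabla G^{(i)}(x)\|\le\sum_{j\ge i-1}e_j. \tag{12}
$$

**Part (c).** For $i\ge p+D$ we have $\alpha_i\le2^{p-i}\le\delta/2$. So $|w_j|\le\delta$ and $e_j=0$ for $j\ge p+D$. Now apply (12).

**The tail of $x$.** By (5), (6) and (11), the component of $g$ orthogonal to the frame is $x^\perp$ times a scalar in $[1/2,2]$. Thus $\|x^\perp\|\le2\|g\|$. The hypothesis gives

$$
\sum_{i>p}a_i^2\le\big(\tfrac14+N\delta^2\big)r_{p+1}^2\le\tfrac12r_{p+1}^2 .
$$

Since $r_{p+1}^2=\tau^2+\|x^\perp\|^2+\sum_{i>p}a_i^2$, we conclude that

$$
r_{p+1}\le C\Gamma. \tag{13}
$$

**Part (a).** If $\|x\|>\kappa$, strong convexity gives $\|g\|\ge\frac2\kappa\|x\|-1\ge1$. Otherwise $g=\nabla W(x)$.

Let $\rho=(\sqrt\kappa+2)/(\sqrt\kappa-2)$, so that $\rho+2+\rho^{-1}=1/\beta$. For $2\le j\le N-1$, put

$$
\eta_j=a_{j-1}-(\rho+\rho^{-1})a_j+a_{j+1}.
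$$

Taking the $u_j$-component of $g$ and using (5) and (6), we get

$$
|\eta_j|\le C\big(\|g\|+\delta r_{j-1}+N\delta|a_j|\big).
$$

For any sequence, write $|a|_*=\max_j\rho^{2(j-N)}|a_j|$. Since $r_{j-1}\le2\Gamma+\sum_{i\ge j-1}|a_i|$, the last display gives $|\eta|_*\le C(\Gamma+N\delta|a|_*)$.

The numbers $b_j=a_j-a_{j+1}/\rho$ satisfy $b_{j-1}=\rho b_j+\eta_j$. Also $|a_{N-1}|+|a_N|\le C\Gamma$ by (13). Therefore

$$
|b|_*\le C\Gamma+\rho^{-1}|b|_*+|\eta|_*,\qquad |a|_*\le C\Gamma+\rho^{-3}|a|_*+|b|_* .
$$

As $1-\rho^{-1}\ge\kappa^{-1/2}$, these inequalities give $|a|_*\le C\kappa(\Gamma+N\delta|a|_*)$. For small $c_1$, it follows that $|a|_*\le C\kappa\Gamma$.

For large $\kappa$ we have $\rho^{2N}\le C\kappa^{10}$, so $\|x\|\le C\kappa^{11}N\Gamma$. By smoothness,

$$
1=\|\nabla G(0)\|\le\|g\|+2\|x\|\le C\kappa^{11}N\,\Gamma .
$$

For large $\kappa$ this gives $\Gamma\ge2\kappa^{-12}=2\tau$, which is (a). In particular, $\Gamma\le2\|g\|$.

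**Part (b).** For $j>p$, the hypothesis and (5) give $e_j\le(\alpha_j+\alpha_{j+1})r_{p+1}$. Hence, by (13),

$$
\sum_{j>p}4^{j-p}e_j^2\le3r_{p+1}^2\le C\Gamma^2 .
$$

It remains to bound $e_p$. If $\phi\ge1/4$, the $u_{p+1}$-component of (11) gives

$$
\phi\beta\,e_p\le\|g\|+2|a_{p+1}|+e_{p+1}\le C\Gamma .
$$

If $\phi<1/4$, then $\|x\|>\kappa$ and $\|\nabla\Psi\|\le2\|x\|$. So (11) gives $\|g\|\ge\|x\|/3$, and $e_p\le\sqrt2\,r_p\le C\Gamma$. In both cases $e_p\le C\Gamma$.

Finally, (12) and Young's convolution inequality with the kernel $(2^{-l})_{l\ge0}$ give

$$
\sum_{i>p}4^{i-p}\|\nabla G(x)-\nabla G^{(i)}(x)\|^2\le16\sum_{j\ge p}4^{j-p}e_j^2\le C\Gamma^2\le C\|g\|^2 .
$$

This proves (b). ∎
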